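\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Conditioning of Port-Hamiltonian Representations of Positive Real Descriptor Systems: One Port versus Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The conditioning of port-Hamiltonian representations is studied. Chu and Mehrmann have shown that a completely controllable, completely observable and positive real descriptor system is port-Hamiltonian exactly when $D+D^T\geq0$. We ask how well conditioned the matrix $Q$ of such a representation can be chosen if the coefficients have norm at most one and the distances to uncontrollability and unobservability are at least $\delta$. For two or more ports, the worst case over all orders is $\exp(\Theta(\delta^{-2}))$ as $\delta\to0$. For one port it is much smaller: it lies between $\exp(\Omega(\delta^{-1}))$ and $\exp(O(\delta^{-1}\log^{5/2}(1/\delta)))$. The upper bounds allow a singular or nearly singular $E$. In the examples that give the lower bounds, every port-Hamiltonian realization of the transfer function has an exponentially large coefficient, has an exponentially large $Q$, or is exponentially close to unobservability.
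\end{abstract}

\noindent{\bf Keywords} Port-Hamiltonian descriptor system, positive real system, distance to uncontrollability, condition number.

\noindent{\bf AMS} 93B05, 93B07, 93B40, 65F35

\section{Introduction}\label{S1}
This paper concerns the numerical price of writing a positive real system in port-Hamiltonian form. We consider descriptor systems
\begin{equation}\label{sys}
E\dot x=Ax+Bu,\qquad y=Cx+Du,
\end{equation}
with $E,A\in\R^{n\times n}$, $B,C^T\in\R^{n\times m}$ and $D\in\R^{m\times m}$. We call $n$ the order and $m$ the number of ports. The matrix $E$ may be singular, but we always assume $\det(sE-A)\not\equiv0$. The transfer function is $\cT(s)=C(sE-A)^{-1}B+D$, and any system with this transfer function is a \emph{realization} of it. Norms are Euclidean or spectral norms, and $X\geq0$ means that $X$ is Hermitian and positive semidefinite.

\begin{definition}
System \eqref{sys} is \emph{positive real} if $\cT$ is analytic and $\cT(s)+\cT(s)^H\geq0$ for $\re s>0$. It is \emph{port-Hamiltonian (pH)} if there are real matrices $J=-J^T$, $R$, $G$, $P$, $Q$ with
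\[
A=(J-R)Q,\qquad B=G-P,\qquad C=(G+P)^TQ,
\]
\[
E^TQ\geq0,\qquad
\begin{bmatrix}Q^TRQ&Q^TP\\P^TQ&\frac12(D+D^T)\end{bmatrix}\geq0 .
\]
\end{definition}

Continuing the work in \cite{CheGH23}, Chu and Mehrmann \cite{ChuM24} proved that a completely controllable, completely observable and positive real system is pH if and only if $D+D^T\geq0$. They also gave a numerical procedure that passes from a positive real system to a realization with these properties. To write down the pH form, one still needs $Q$, which defines the energy $\frac12x^TE^TQx$, and $Q^{-1}$, which determines $J,R,G,P$.

Complete controllability and complete observability mean, respectively, that
\[
\delta_c=\min_{|\alpha|^2+|\beta|^2=1}\sigma_n\begin{bmatrix}\alpha E-\beta A&B\end{bmatrix},\qquad
\delta_o=\min_{|\alpha|^2+|\beta|^2=1}\sigma_n\begin{bmatrix}\alpha E-\beta A\\C\end{bmatrix}
\]
are positive. Here $\alpha,\beta\in\C$ and $\sigma_n$ is the $n$th singular value. These numbers are the homogeneous versions of the distances to uncontrollability and unobservability \cite{Eis84}.

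\begin{definition}
For $0<\delta\leq1$, let $\cP_m(\delta)$ be the class of positive real systems \eqref{sys} with $m$ ports, of any order, such that
\[
D+D^T\geq0,\qquad \|E\|,\|A\|,\|B\|,\|C\|,\|D\|\leq1,\qquad \delta_c,\delta_o\geq\delta .
\]
\end{definition}

All these systems are pH by \cite{ChuM24}. To see how far that theorem can be made quantitative, we study two questions.

\textbf{Problem 1.} Bound $\|Q\|$ and $\|Q^{-1}\|$ in terms of $\delta$ alone, for every pH representation of every system in $\cP_m(\delta)$.

\textbf{Problem 2.} Determine how much can be gained by a good choice of $Q$, that is, find the growth of
\[
\kappa_m(\delta)=\sup_{\cP_m(\delta)}\ \inf_Q\ \|Q\|\,\|Q^{-1}\|,
\]
where the infimum runs over the pH representations of the given system.

The answer depends on the number of ports.

\begin{theorem}\label{main}
There are absolute constants $c_1,c_2,\delta_*>0$ such that, for $0<\delta\leq\delta_*$,
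\begin{align*}
c_1\delta^{-2}&\leq\log\kappa_m(\delta)\leq c_2\delta^{-2}\qquad\text{for every }m\geq2,\\
c_1\delta^{-1}&\leq\log\kappa_1(\delta)\leq c_2\delta^{-1}\log^{5/2}(1/\delta).
\end{align*}
\end{theorem}

Qualitative bounds on $Q$ are classical. For minimal standard systems, all possible $Q$ lie between two positive definite extremal solutions \cite{Wil72}. In Hilbert space, bounded and boundedly invertible solutions of the corresponding inequality exist under exact controllability and observability \cite{BalHK21}. The freedom in $Q$ has been used to enlarge the passivity radius, in \cite{BeaMV19,MehV20} for standard systems and in \cite{BenPV26} for descriptor systems. These results do not estimate $Q$ in terms of $\delta$.

The closest quantitative work that we know is by Tsiamis and Pappas \cite{TsiP21}. They bound the inverse of the controllability Gramian by a power of $1/\delta$ whose exponent grows with the controllability index. They also exhibit chains with $\delta$ of order $1/n$ that are exponentially hard to excite. An ill-conditioned Gramian does not force an ill-conditioned $Q$, however: $Q=I$ is possible whenever $E=I$, $A+A^T\leq0$, $C=B^T$ and $D=0$. A lower bound for Problem 2 must exclude all choices of $Q$ while keeping both distances large.

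Section~\ref{S2} collects known facts, and Section~\ref{S3} solves Problem 1. Section~\ref{S4} shows that the resulting rate is attained with two ports, and that a change of realization does not remove the difficulty. Section~\ref{S5} treats one port, and Section~\ref{S6} concludes.

\section{Preliminaries}\label{S2}
We write $f\lesssim g$ if $f$ is at most an absolute constant times $g$, and $f=O(g)$ if $\|f\|\lesssim g$. We put $\br{s}=(1+|s|^2)^{1/2}$.

\begin{definition}
A matrix $Q\in\R^{n\times n}$ is \emph{admissible} for \eqref{sys} if
\[
H:=E^TQ\geq0,\qquad
L:=\begin{bmatrix}-A^TQ-Q^TA&C^T-Q^TB\\C-B^TQ&D+D^T\end{bmatrix}\geq0 .
\]
\end{definition}

\begin{theorem}[{\cite{FreJ04}; \cite[Theorems 8, 10 and 13]{ChuM24}}]\label{known}
Consider a system \eqref{sys}.

(a) The matrix $Q$ of a pH representation is admissible. If an admissible matrix exists, then the system is positive real.

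(b) If $\delta_o>0$, then every admissible $Q$ is nonsingular and belongs to a pH representation.

(c) If the system is positive real, $\delta_c,\delta_o>0$ and $D+D^T\geq0$, then it is pH.
\end{theorem}

For $z=(x,u)\in\C^{n+m}$ define the supply $\cS(z)=2\re u^H(Cx+Du)$. If $\|C\|,\|D\|\leq1$, then $|\cS(z)|\leq3\|z\|^2$. Whenever $H$ is symmetric, we have the power balance
\begin{equation}\label{balance}
2\re x^HHv+z^HLz=\cS(z)\qquad\text{if }Ev=Ax+Bu .
\end{equation}
In particular, on the space $\cN(s)=\{(x,u):(sE-A)x=Bu\}$,
\begin{equation}\label{modal}
2(\re s)\,x^HHx+z^HLz=\cS(z).
\end{equation}

We will also use three elementary facts.

\emph{Duality.} The dual system $(E^T,A^T,C^T,B^T,D^T)$ of a system in $\cP_m(\delta)$ lies in $\cP_m(\delta)$. Congruence with $\diag(Q^{-1},-I)$ shows that $Q$ is admissible if and only if $Q^{-1}$ is admissible for the dual system.

\emph{Scaling.} Dividing all five coefficients by the same positive number does not change the admissible matrices. It divides $\cT$, $\delta_c$ and $\delta_o$ by that number.

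\emph{Standard systems.} If $E=I$, $\|A\|\leq14$, $N\geq1$ and
\begin{equation}\label{hautus}
\|x\|\lesssim N\big(\|(sI-A)x\|+\|Cx\|\big)\qquad\text{for all }s\in\C,\ x\in\C^n,
\end{equation}
then $\delta_o\gtrsim1/N$. Indeed, $\sigma_n(\alpha I-\beta A)\gtrsim1$ if $|\alpha|\geq28|\beta|$, and $|\beta|\gtrsim1$ otherwise.

For the Poisson integral, Harnack's inequality and the Riesz decomposition, see \cite{Ran95}.

\section{Solution of Problem 1}\label{S3}
Throughout this section the system belongs to $\cP_m(\delta)$. The first lemma shows that it is enough to bound $H$, even when $E$ is singular.

\begin{lemma}\label{QH}
Every admissible $Q$ satisfies $\|Q\|\lesssim\delta^{-2}(1+\|H\|)$.
\end{lemma}
\begin{proof}
Since $\sigma_n[E\ \,B]\geq\delta$, we can write $A=EF_1-BF_2$ with $\|F_1\|,\|F_2\|\leq1/\delta$. For a real unit vector $x$, apply \eqref{balance} with $z=(x,F_2x)$ and $v=F_1x$. This gives $z^TLz\lesssim\delta^{-2}(1+\|H\|)$. The lower right block of $L$ has norm at most $2$, and $(x,0)=z-(0,F_2x)$. Hence the upper left block of $L$ is $O(\delta^{-2}(1+\|H\|))$. As $L\geq0$, it follows that $\|C^T-Q^TB\|\lesssim\delta^{-1}(1+\|H\|)^{1/2}$. Finally,
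$\delta\|Q\|\leq\|Q^T[E\ \,B]\|\leq\|H\|+\|Q^TB\|$.
\end{proof}

The next lemma writes any state as a superposition of exponential solutions, at polynomial cost. Its device of applying $\bar\partial=\partial/\partial\bar s$ to a smooth right inverse is familiar from the corona problem \cite{Hor67}. We write $d^2s$ for planar Lebesgue measure.

\begin{lemma}\label{resolution}
For every unit vector $x_0\in\R^n$ there is a smooth function $z(s)=(x(s),u(s))\in\cN(s)$ with $z(\bar s)=\overline{z(s)}$ and
\[
x_0=\int_\C x(s)\,d^2s,\qquad \|z(s)\|\lesssim\delta^{-4}\br{s}^{-3}.
\]
\end{lemma}
\begin{proof}
Set
\[
Y=\br{s}^{-2}(sE-A)^H,\qquad \Gamma=(sE-A)Y+BB^T\geq\delta^2I,\qquad r=\br{s}^{-2}(E+\bar sA)x_0,
\]
\[
\xi=\br{s}^{-2}\bar s\,x_0+Y\Gamma^{-1}r,\qquad \upsilon=-B^T\Gamma^{-1}r .
\]
Then $(sE-A)\xi-B\upsilon=Ex_0$, so $z=\pi^{-1}\bar\partial(\xi,\upsilon)$ lies in $\cN(s)$. It has the stated symmetry because the data are real. We have $Y,r=O(\br{s}^{-1})$ and
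\[
\bar\partial(\br{s}^{-2}\bar s)=\br{s}^{-4},\qquad
\bar\partial Y=\br{s}^{-4}(E^T+sA^T),\qquad
\bar\partial r=\br{s}^{-4}(A-sE)x_0 .
\]
Thus $\bar\partial\Gamma=O(\br{s}^{-2})$, and the product rule gives the bound on $z$. Since $s\xi(s)\to x_0$ as $s\to\infty$, Green's formula gives
$\int x\,d^2s=\lim_{R\to\infty}\frac1{2\pi i}\oint_{|s|=R}\xi\,ds=x_0$.
\end{proof}

The third lemma says that $\cN(s)$ changes little over distances of order $\delta$.

\begin{lemma}\label{local}
Let $M(t)$ be one of the pencils $M_1(t)=[\,tE-A\ \ {-B}\,]$ and $M_2(t)=[\,E-tA\ \ {-B}\,]$. For every $t_0\in\C$ and every unit vector $z_0\in\ker M(t_0)$ there is a holomorphic function $z(t)\in\ker M(t)$ on $|t-t_0|\leq\delta/2$ with
\[
z(t_0)=z_0,\qquad 1\leq\|z(t)\|^2\leq1+4|t-t_0|^2/\delta^2 .
\]
\end{lemma}
\begin{proof}
The Moore--Penrose inverse $M(t_0)^\dagger$ is a right inverse of norm at most $1/\delta$, and the constant derivative $M'$ has norm at most one. Put $W=M(t_0)^\dagger M'$, so that $M(t)=M(t_0)(I+(t-t_0)W)$. Then $z(t)=(I+(t-t_0)W)^{-1}z_0$ lies in $\ker M(t)$ and has norm at most $2$. The difference $z(t)-z_0=-(t-t_0)Wz(t)$ is orthogonal to $z_0$, which gives both inequalities.
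\end{proof}

These three lemmas give the following answer to Problem 1.

\begin{theorem}\label{upper}
For a system in $\cP_m(\delta)$, every admissible $Q$ satisfies
\[
\|Q\|,\ \|Q^{-1}\|\lesssim\delta^{-10}e^{144/\delta^2}.
\]
\end{theorem}
\begin{proof}
For $i=1,2$ define the continuous function
\[
\gamma_i(t)=\max\{x^HHx:\ z=(x,u)\in\ker M_i(t),\ \|z\|=1\}.
\]
Apply Lemma~\ref{local} to a maximizer at $t_0$. The function $\log\|H^{1/2}x(t)\|^2$ is subharmonic. So, for $r\leq\delta/2$, the number $\log\gamma_i(t_0)$ is at most $4r^2/\delta^2$ plus the mean of $\log\gamma_i$ on $|t-t_0|=r$. Hence $\log\gamma_i(t)+4|t|^2/\delta^2$ is subharmonic, or identically $-\infty$.

The map $(x,u)\mapsto(x,u/t)$ sends $\ker M_i(t)$ to $\ker M_{3-i}(1/t)$. Therefore $\gamma_i(t)\leq\gamma_{3-i}(1/t)$ for $|t|\geq1$. It follows that $\mu=\max_i\max_{|t|\leq1}\gamma_i(t)$ bounds both functions on all of $\C$.

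By \eqref{modal}, $\gamma_1(t)\leq3/(2\re t)$ for $\re t>0$. Thus $\gamma_1,\gamma_2\leq6$ on the arc $|t|=2$, $|\arg t|\leq\pi/3$. In the disc $|t|<2$, this arc has harmonic measure at least $1/9$ from every point with $|t|\leq1$. If $\mu\geq6$, we obtain
\[
\log\mu\leq\tfrac19\log6+\tfrac89\log\mu+16/\delta^2 .
\]
So $\mu\leq6e^{144/\delta^2}$ in all cases. Lemma~\ref{resolution} now gives $\|H^{1/2}\|\lesssim\delta^{-4}\mu^{1/2}$, and Lemma~\ref{QH} bounds $\|Q\|$. The bound on $\|Q^{-1}\|$ follows by duality.
\end{proof}

\section{Solution of Problem 2 for two or more ports}\label{S4}
Define the \emph{size} of a pH realization with admissible matrix $Q$ as
\[
\mathcal M=\max\{1,\|E\|,\|A\|,\|B\|,\|C\|,\|D\|,\|Q\|,1/\delta_o\}\in[1,\infty].
\]
Both lower bounds rest on the following obstruction, which depends only on the transfer function.

\begin{lemma}\label{obstruction}
Suppose that $u(s)$ and $y(s)=\cT(s)u(s)$ are polynomial vectors and that $2\re u(i\omega)^Hy(i\omega)$ equals a constant $\eta>0$ for all $\omega\in\R$. If $\cT$ has a pH realization of finite size $\mathcal M$, then
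\[
\eta\lesssim\mathcal M^6\big(\|u(s)\|+\|y(s)\|\big)^2\qquad\text{for all }s\in\C .
\]
\end{lemma}
\begin{proof}
The rational function $x(s)=(sE-A)^{-1}Bu(s)$ satisfies $\delta_o\|x\|\leq\|Bu\|+\|y-Du\|$. Hence $z=(x,u)$ has no finite pole and $\|z\|\lesssim\mathcal M^2(\|u\|+\|y\|)$. By \eqref{modal}, the polynomial vector $L^{1/2}z(s)$ has squared norm $\eta$ on the imaginary axis. It is therefore constant. Now use $\|L\|\lesssim\mathcal M^2$.
\end{proof}

To reach the exponent $\delta^{-2}$ we need about $\delta^{-2}$ states that are robustly controlled by one input and robustly observed by one output. We use $N$ weighted cyclic shifts of length $2N$.

Let $N\geq2$ and $n=2N^2$. Index the unit vectors $\mathbf e_t$ of $\R^{2N}$ by $t\in\mathbb Z/2N\mathbb Z$, and let $|t|\in\{0,\dots,N\}$ be the cyclic distance from $0$. Put
\[
U\mathbf e_t=\mathbf e_{t+1},\qquad
\theta_t=\Big(\frac{1+|t|}{1+N-|t|}\Big)^{1/4},\qquad
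\Theta=\diag(\theta_t),\qquad r_j=e^{j/N},
\]
\begin{equation}\label{rings}
\begin{gathered}
A_0=\diag(r_1,\dots,r_N)\otimes\Theta U\Theta^{-1},\qquad A=A_0-10I,\\
b=N^{-1/2}[\mathbf e_0^T\ \cdots\ \mathbf e_0^T]^T,\qquad
c=N^{-1/2}[\mathbf e_N^T\ \cdots\ \mathbf e_N^T].
\end{gathered}
\end{equation}
Neighboring weights differ by a factor of at most $\sqrt2$. Hence $\|A_0\|\leq e\sqrt2<4$ and $\|A_0^{-1}\|\leq\sqrt2$. Also $\|b\|=\|c\|=1$.

\begin{lemma}\label{ringlemma}
The system $(I,A,b,c,0)$ in \eqref{rings} satisfies $\delta_c=\delta_o\gtrsim1/N$.
\end{lemma}
\begin{proof}
The reflection $\mathbf e_t\mapsto\mathbf e_{N-t}$ conjugates $U$ to $U^T$ and $\Theta$ to $\Theta^{-1}$. Applied in each block, it takes $(A,b)$ to $(A^T,c^T)$, so $\delta_c=\delta_o$.

It remains to verify \eqref{hautus}. Let $\lambda\in\C$ and $f=(\lambda I-A_0)x$, with blocks $f_j$ and $x_j$. Let $j_0$ be an element of $\{0,\dots,N+1\}$ nearest to $N\log|\lambda|$, with $j_0=0$ if $\lambda=0$.

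\emph{Step 1: The blocks $j\neq j_0$.} Put $k=|j-j_0|\in[1,N]$. Then $|\log(|\lambda|/r_j)|\geq k/(2N)$. Expand $(\lambda I-r_jU)^{-1}$ in a geometric series in $U$ or in $U^{-1}$, and use $U^{2N}=I$. This gives
\[
\big|[(\lambda I-r_jU)^{-1}]_{tt'}\big|\lesssim e^{-k|t-t'|/(2N)} .
\]
We have $x_j=\Theta(\lambda I-r_jU)^{-1}\Theta^{-1}f_j$ and $\sum_t\theta_t^{2}=\sum_t\theta_t^{-2}\lesssim N$. The Frobenius norm therefore gives $\|x_j\|\lesssim N\|f_j\|$. The squared norm of row $N$ of the same matrix is at most a constant times
\[
\sum_{\tau=0}^Ne^{-k\tau/N}\Big(\frac{(1+N)(1+\tau)}{1+N-\tau}\Big)^{1/2}
\lesssim\sum_{\tau\leq N/2}e^{-k\tau/N}(1+\tau)^{1/2}+e^{-k/2}N^{3/2}
\lesssim(N/k)^{3/2}.
\]
The purpose of the weights is to make this bound summable in $k$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{far}
\sum_{j\neq j_0}|x_{j,N}|\lesssim N^{3/4}\|f\|.
\end{equation}

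\emph{Step 2: The block $j_0$, if $1\leq j_0\leq N$.} By \eqref{far}, $|x_{j_0,N}|\lesssim N^{1/2}|cx|+N^{3/4}\|f\|$. The vector $v=\Theta^{-1}x_{j_0}$ satisfies
\[
\lambda v_t=r_{j_0}v_{t-1}+f_{j_0,t}/\theta_t,\qquad |\lambda|\geq1,\qquad r_{j_0}/|\lambda|\leq e^{1/(2N)}.
\]
Going once around the cycle from $t=N$ gives $\max_t|v_t|\lesssim N^{-1/4}|x_{j_0,N}|+N^{1/2}\|f\|$. Hence $\|x_{j_0}\|\lesssim N^{1/2}\max_t|v_t|\lesssim N(|cx|+\|f\|)$. Together with Step 1 this proves \eqref{hautus}.
\end{proof}

In the construction below, the first port forces $Q$ to be large. The second port keeps the system robustly observable.

\begin{theorem}\label{lower}
There is an absolute constant $c_1>0$ such that, for all $m\geq2$ and all $\delta$ below an absolute threshold, some system in $\cP_m(\delta)$ has the following properties.

(a) Every pH realization of its transfer function, of any order, has size at least $\exp(c_1\delta^{-2})$.

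(b) Every admissible $Q$ of the system satisfies $\|Q\|\,\|Q^{-1}\|\geq\exp(c_1\delta^{-2})$.
\end{theorem}
\begin{proof}
It suffices to treat $m=2$, since we can append zero rows and columns. Take $A,b,c$ from \eqref{rings} and set
\[
q(s)=\det(sI-A)=\prod_{j=1}^N\big((s+10)^{2N}-e^{2j}\big),\qquad g(s)=c(sI-A)^{-1}b .
\]

\emph{Step 1: Two estimates.} Entry $t=-1$ in block $j$ of $(sI-A)^{-1}b$ equals
\[
\frac{N^{-1/2}(\theta_{-1}/\theta_0)\,r_j^{2N-1}}{(s+10)^{2N}-e^{2j}},
\]
and the numerator is at least $N^{-1/2}$. The partial fraction coefficients $\prod_{k\neq j}(e^{2j}-e^{2k})^{-1}$ have modulus at most one. So there is a real row $l$ with
\[
l(sI-A)^{-1}b=1/q(s),\qquad\|l\|\leq N .
\]
Next, $q(-A)$ is a product of $n$ factors $(20-\lambda)I-A_0$ with $|\lambda|\leq e$. Hence $\|q(-A)^{-1}\|\leq13^{-n}$.

\emph{Step 2: The system.} Let $X$ solve $A^TX+XA=-c^Tc$. Since $A+A^T\leq-12I$, we have $\|X\|\leq1/12$. Put
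\[
\eta=13^n/N,\qquad \tilde c=\eta\,l\,q(-A)^{-1}+b^TX,\qquad \tilde g(s)=\tilde c(sI-A)^{-1}b .
\]
Then $\|\tilde c\|\leq2$, and
\begin{equation}\label{even}
\tilde g(s)+\tilde g(-s)=\frac{\eta}{q(s)q(-s)}+g(s)g(-s).
\end{equation}
For the first summand of $\tilde c$, this follows by comparing residues at the zeros of $q$, which are simple. For the second summand it follows from the Lyapunov equation. Now take
\[
E=I,\quad B=\begin{bmatrix}b&0\end{bmatrix},\quad C=\begin{bmatrix}\tilde c\\c\end{bmatrix},\quad
D=\begin{bmatrix}0&0\\0&\frac12\end{bmatrix},\quad\text{so that}\quad
\cT=\begin{bmatrix}\tilde g&0\\g&\frac12\end{bmatrix}.
\]
By \eqref{even}, on the imaginary axis
\begin{equation}\label{popov}
v^H(\cT+\cT^H)v=\eta|v_1|^2/|q|^2+|gv_1+v_2|^2\qquad(v\in\C^2).
\end{equation}
As $A$ is asymptotically stable, the system is positive real. By Lemma~\ref{ringlemma}, $\delta_c,\delta_o\gtrsim1/N$.

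\emph{Step 3: The obstruction.} The vectors $u=(q,-qg)^T$ and $y=\cT u=(q\tilde g,qg/2)^T$ are polynomial. By \eqref{popov}, $2\re u^Hy=\eta$ on the imaginary axis. Since $\|A_0^{-1}\|\leq\sqrt2$,
\[
\|u(-10)\|+\|y(-10)\|\lesssim|q(-10)|=e^{N(N+1)}\leq e^n .
\]
Lemma~\ref{obstruction} shows that every pH realization of $\cT/14$ has
\[
\mathcal M^6\gtrsim N^{-1}(13/e^2)^{2N^2},\qquad\text{where }13/e^2>1.75 .
\]
Divide all five coefficients by $14$, and take $N=\lfloor c_3/\delta\rfloor$ with a small absolute constant $c_3$. The resulting system lies in $\cP_2(\delta)$ and satisfies (a).

For this system, all terms in the definition of $\mathcal M$ other than $\|Q\|$ are at most $1/\delta$. So the lower bound applies to $\|Q\|$. Finally, $D_{11}=0$ and $L\geq0$ force $Q^Tb=\tilde c^T$, whence $\|Q^{-1}\|\geq1/2$. This gives (b), after decreasing $c_1$.
\end{proof}

Theorems~\ref{upper} and~\ref{lower} prove the first line of Theorem~\ref{main}.

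\begin{remark}
Part (a) covers realizations with additional algebraic states and the modified realizations $(E,A,B,C-W^TA,D-W^TB)$ of \cite[Section 4]{ChuM24}. It does not contradict the reliable computation of such a quintuple. It says that the quintuple cannot have moderate coefficients, a moderate $Q$ and robust observability all at once.
\end{remark}

\begin{remark}
Part (b) does not depend on $D+D^T$ being singular. Replacing $D$ by $D+\varepsilon I$ leaves $\delta_c$ and $\delta_o$ unchanged. By Theorem~\ref{upper}, the admissible matrices and their inverses stay bounded as $\varepsilon\to0$, and their limit points are admissible for $\varepsilon=0$. So (b) persists, up to a factor $2$, for all sufficiently small $\varepsilon>0$.
\end{remark}

\section{Problem 2 for systems with one port}\label{S5}
The lower bound for one port comes from the classical Butterworth spectrum.

\begin{example}\label{butter}
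Let $n$ be even, and let $\lambda_1,\dots,\lambda_n$ be the roots of $1+s^{2n}$ in the left half plane, in their order along the unit circle. Put
\[
E=I,\quad A=\diag(\lambda_j),\quad B=(2n)^{-1/2}[1\ \cdots\ 1]^T,\quad C=-B^TA,\quad D=0 .
\]
A unitary change of basis on each conjugate pair makes the system real. Comparing residues gives $\cT(s)+\cT(-s)=1/(1+s^{2n})$, so the system is positive real.

Let $f=(sI-A)x$, and let $\lambda_{j_0}$ be an eigenvalue nearest to $s$. Then $|s-\lambda_j|\geq|j-j_0|/n$. Hence $\sum_{j\neq j_0}|x_j|\lesssim n\|f\|$ and $|x_{j_0}|\lesssim n^{1/2}|Cx|+n\|f\|$. The same argument applies to the dual system, so $\delta_c,\delta_o\gtrsim1/n$ by \eqref{hautus}.

The polynomial $q=\det(sI-A)$ satisfies $q(s)q(-s)=1+s^{2n}$ and $|q(1/2)|\geq(5/4)^{n/2}$. Thus $|q(-1/2)|\leq2(4/5)^{n/2}$, while $|\cT(-1/2)|\leq1$. Lemma~\ref{obstruction} with $u=q$ and $\eta=1$ gives $\mathcal M^6\gtrsim(5/4)^n$ for every pH realization. For the given realization, $Q^TB=C^T$ yields $\|Q^{-1}\|\geq1$. Taking $n$ proportional to $1/\delta$, we obtain $\log\kappa_1(\delta)\gtrsim1/\delta$ for small $\delta$.
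\end{example}

We now show that this example is nearly the worst one. The first lemma, valid for any $m$, reduces the task to bounding $Q$ and $Q^{-1}$ separately.

\begin{lemma}\label{mix}
Consider a system in $\cP_m(\delta)$ with nonsingular $E$, and let $Q_1,Q_2$ be admissible. Then there is an admissible $Q$ with
\[
\|Q\|\lesssim\delta^{-10}(1+\|Q_1\|),\qquad\|Q^{-1}\|\lesssim\delta^{-2}(1+\|Q_2^{-1}\|).
\]
\end{lemma}
\begin{proof}
Let $V_i(x)=x^TH_ix$ with $H_i=E^TQ_i$ for $i=1,2$. Let $V_0(v)$ be the minimum of $\int_0^\infty\|z\|^2dt$ over trajectories $z=(x,u)$ with $x(0)=v$. This is a standard linear-quadratic problem. Its value is a quadratic form, and its optimal trajectories are smooth, tend to zero, and satisfy $\frac d{dt}V_0=-\|z\|^2$. Define the nonnegative quadratic form
\begin{equation}\label{infconv}
x^THx=\min_v\big\{\tfrac12V_1(x+v)+\tfrac12V_2(x-v)+3V_0(v)\big\},\qquad Q=E^{-T}H .
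\end{equation}

\emph{Step 1: Admissibility.} Let $z$ be a smooth trajectory. Let $\hat z$ be the optimal trajectory that starts at the minimizer $v$ for $x(0)$. Along $z$ and $\hat z$, the expression in braces majorizes $x(t)^THx(t)$, with equality at $t=0$. Its derivative is at most
\[
\tfrac12\cS(z+\hat z)+\tfrac12\cS(z-\hat z)-3\|\hat z\|^2=\cS(z)+\cS(\hat z)-3\|\hat z\|^2\leq\cS(z).
\]
Since $z(0)$ is arbitrary, \eqref{balance} gives $L\geq0$.

\emph{Step 2: The bound on $Q$.} For a unit vector $x_0$ take $z(s)$ from Lemma~\ref{resolution}, and set
\[
z_-(t)=\int_{\re s<0}e^{st}z(s)\,d^2s\quad(t\geq0),\qquad
z_+(t)=\int_{\re s>0}e^{st}z(s)\,d^2s\quad(t\leq0).
\]
These are real trajectories that tend to zero as $|t|\to\infty$. Their $L^2$ norms are at most $\int\|z(s)\|\,|\re s|^{-1/2}d^2s\lesssim\delta^{-4}$. Their states $x_\pm$ at $t=0$ satisfy $x_-+x_+=x_0$ and $\|x_\pm\|\lesssim\delta^{-4}$. Hence $V_0(x_-)\lesssim\delta^{-8}$. Integrating \eqref{balance} along $z_+$ gives $V_2(x_+)\lesssim\delta^{-8}$. The choice $v=x_-$ in \eqref{infconv} shows that $\|H\|\lesssim\delta^{-8}(1+\|Q_1\|)$. Now apply Lemma~\ref{QH}.

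\emph{Step 3: The bound on $Q^{-1}$.} Put $\beta=\|Q_2^{-1}\|$. Since $EH_2^{-1}E^T=EQ_2^{-1}\leq\beta I$, we have $V_2(x)\geq\|Ex\|^2/\beta$. Along every trajectory $\frac d{dt}\|Ex\|^2\geq-3\|z\|^2$, so $3V_0(v)\geq\|Ev\|^2$. Inserting both inequalities into \eqref{infconv} gives $H\geq E^TE/(1+2\beta)$. This means $\|EQ^{-1}\|\leq1+2\beta$. Apply Lemma~\ref{QH} to the dual system.
\end{proof}

For the next two lemmas, fix a system in $\cP_1(\delta)$ with nonsingular $E$. Put
\[
q=\det(sE-A),\quad \xi=\operatorname{adj}(sE-A)B,\quad p=C\xi+Dq,\quad a_\pm=q\pm p,\quad \mathbf z=(\xi,q).
\]
Then $\cT=p/q$. By controllability, $\mathbf z(s)$ never vanishes and spans $\cN(s)$. Moreover, the entries of $\xi$ form a basis of the polynomials of degree less than $n$. Observability gives
\begin{equation}\label{obs}
\delta\|\xi\|\leq2|q|+|p| .
\end{equation}
Positive realness gives $|a_-|\leq|a_+|$ for $\re s\geq0$. With \eqref{obs}, this shows that $a_+$ has no zeros there. We call a real polynomial $w$ a \emph{spectral factor} if
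\begin{equation}\label{factor}
w(s)w(-s)=p(s)q(-s)+p(-s)q(s)=\tfrac12\big(a_+(s)a_+(-s)-a_-(s)a_-(-s)\big).
\end{equation}
The right side is even and is nonnegative on the imaginary axis. So either $w=0$ is a spectral factor, or there is one without zeros in $\re s>0$. The following construction is classical, see \cite{WilT98}.

\begin{lemma}\label{spectral}
For every spectral factor $w$ there is an admissible $Q$ with $\mathbf z(s)^HL\,\mathbf z(s)=|w(s)|^2$ for all $s$.
\end{lemma}
\begin{proof}
The quotient $\big(q(t)p(s)+p(t)q(s)-w(t)w(s)\big)/(s+t)$ is a symmetric polynomial of degree less than $n$ in each variable. Hence it equals $\xi(t)^TH\xi(s)$ for a real symmetric $H$. For $Q=E^{-T}H$, the polarized form of \eqref{modal} reads $\mathbf z(t)^TL\,\mathbf z(s)=w(t)w(s)$. The vectors $\mathbf z(s)$, $s\in\R$, span $\R^{n+1}$, so $L\geq0$. The feedback $u=-y$ is well posed because $D\geq0$. It is stabilizing because the closed loop eigenvalues are the zeros of $a_+$. Since $x^THx$ does not increase along the closed loop, $H\geq0$.
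\end{proof}

The next estimate is the main reason why one port behaves better than two. The idea is that, in the left half plane, $w/a_-$ obeys the maximum principle away from the set where $|a_-/a_+|$ is small. If that set is not empty, a Harnack estimate prevents $w/a_+$ from being too small on the imaginary axis. This in turn bounds $w$ on the exceptional set.

\begin{lemma}\label{growth}
Let $\delta$ be below a suitable absolute threshold, and let $w$ be a spectral factor without zeros in $\re s>0$. Then
\[
|w(s)|\leq K\br{s}\|\mathbf z(s)\|\quad\text{for all }s\in\C,\qquad\text{with }\ 0\leq\log K\lesssim\delta^{-1}\log^{5/2}(1/\delta).
\]
\end{lemma}
\begin{proof}
Put $\ell=\log(1/\delta)$ and $d=\delta\sqrt\ell$. We must show that $\log K\lesssim\ell^3/d$ is possible.

Identify $\C\cup\{\infty\}$ with the unit sphere by stereographic projection. Distances, areas and the Laplacian $\Delta$ refer to the sphere. Let $\cI=i\R\cup\{\infty\}$, which is a great circle, and write $X_r$ for the closed $r$-neighborhood of a set $X$. For a polynomial $f$ of degree at most $n$, put $[f]=\log(|f|/\br{s}^n)$. If $f\neq0$, then $\Delta[f]\geq-n/2$ in the sense of distributions, with equality at finite points where $f$ does not vanish.

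\emph{Step 1: A smooth comparison function.} Let
\[
\psi=\tfrac12\log\big(\br{s}^2\|\xi\|^2+|q|^2\big)-n\log\br{s}.
\]
In the coordinate $t=1/s$, the function $\psi$ has the same form, with $\operatorname{adj}(E-tA)B$ and $\det(E-tA)$ in place of $\xi$ and $q$. Thus $\psi$ is smooth on the sphere.

Near any point of the closed unit disc in either coordinate, the polynomial vector is a nonvanishing holomorphic multiple of the function $z(t)$ of Lemma~\ref{local}. The scalar factor does not affect the Laplacian. Cauchy's estimates for $z(t)$ therefore give $|\Delta\psi+n/2|\lesssim\delta^{-2}$. Integration over the sphere gives $n\lesssim\delta^{-2}$, and so $|\Delta\psi|\lesssim\delta^{-2}$.

\emph{Step 2: A second comparison function.} Define
\[
\phi=[a_+]\ \text{ for }\re s\geq0,\qquad \phi=\max\{[a_+],[2a_-]\}\ \text{ for }\re s<0 .
\]
Then $e^\phi\br{s}^n$ is comparable to $|p|+|q|$. By \eqref{obs},
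\[
\psi-\log\br{s}-O(\ell)\leq\phi\leq\psi+O(1).
\]
Let $k\geq0$ be a smooth radial kernel of mass one, supported in a cap of radius $d$, with $k\lesssim d^{-2}$ and $|\Delta k|\lesssim d^{-4}$. Put $\tilde\phi=k*\phi$. The mean of $\log\br{s}$ over any cap of radius $d$ is $O(\ell)$. Also $|k*\psi-\psi|\lesssim d^2\delta^{-2}=\ell$. Consequently,
\begin{equation}\label{compare}
|\tilde\phi-\psi|\lesssim\ell\ \text{ and }\ \phi-\tilde\phi\lesssim\ell\ \text{ everywhere},\qquad
|\phi-\tilde\phi|\lesssim\ell\ \text{ if }\dist(s,\cI)\geq d .
\end{equation}
Radial convolution commutes with $\Delta$, so
\[
\rho:=\Delta\tilde\phi+n/2=k*(\Delta\psi+n/2)+(\Delta k)*(\phi-\psi)=O(\delta^{-2}+\ell d^{-2})=O(\delta^{-2}).
\]
Introduce the compact set
\[
Z=\{s:\ \re s<0,\ \dist(s,\cI)\geq2d,\ |a_+(s)|\geq2|a_-(s)|\}.
\]
Outside $\cI_{2d}\cup Z$ we have $\Delta\phi=-n/2$. Hence $\rho$ vanishes outside $\cI_{3d}\cup Z_d$.

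\emph{Step 3: The functions to be estimated.} Put $F=[w]-\tilde\phi$, so that $\Delta F\geq-\rho$. By \eqref{compare}, it suffices to prove $F\lesssim\ell^3/d$ on the sphere.

In $\re s>0$, the rational function $a_+/w$ has no zeros or poles. So $h=\log|a_+/w|$ is the Poisson integral of its boundary values, which are nonnegative by \eqref{factor}. On the closed right hemisphere,
\begin{equation}\label{right}
F=-h+\phi-\tilde\phi\leq-h+O(\ell).
\end{equation}
By \eqref{factor}, $[w](s)+[w](-s)\leq\phi(s)+\phi(-s)$ everywhere. On $Z$ the two sides differ by at most $\log4$, since there $|a_-(s)a_-(-s)|\leq\frac12|a_+(s)a_+(-s)|$. Thus, for a large absolute constant $c_4$, the function $V(s)=c_4\ell-F(s)-F(-s)$ satisfies
\begin{equation}\label{V}
V\geq0,\qquad V\geq h\text{ on }\cI,\qquad V\lesssim\ell\text{ on }Z\cup(-Z),\qquad\Delta V\leq\rho(s)+\rho(-s).
\end{equation}

\emph{Step 4: If $Z\neq\emptyset$, then $h$ has mean $O(\ell^3/d)$ on every arc of $\cI$ of length $d$.} Let $s_1$ be the midpoint of the arc and $\nu$ its normalized length measure. Let $s_2\in Z\cup(-Z)$ be nearest to $s_1$, at distance $r$. Both $s_1$ and its antipode lie on $\cI$, so $2d\leq r\leq\pi-2d$. Let $\Omega$ be the open cap of radius $\vartheta=r+d$ about $s_1$. Note that $\sin\vartheta\gtrsim d$.

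Within $\Omega$, the function $\rho(s)+\rho(-s)$ vanishes outside
\[
X=\Omega\cap\big(\cI_{3d}\cup\{s:\dist(s,s_1)\geq r-d\}\big).
\]
This set is contained in two bands of width $O(d)$. It therefore meets each cap of radius $\chi$ in area $O(d\chi)$. Let $\Pi\geq0$ be the Green potential in $\Omega$ of a sufficiently large absolute multiple of $\delta^{-2}\mathbf 1_X$. By \eqref{V}, $V+\Pi$ is nonnegative and superharmonic in $\Omega$.

We first estimate $\Pi(s_2)$. Write $\iota(s)=\cos\dist(s,s_1)-\cos\vartheta$ and $\chi=\dist(s,s_2)$. Transferring the Green function of a disc to $\Omega$ gives
\[
\cG(s_2,s)=\frac12\log\Big(1+\frac{\iota(s_2)\,\iota(s)}{\sin^2\vartheta\,\sin^2(\chi/2)}\Big).
\]
Here $\iota(s_2)\lesssim d\sin\vartheta$ and $\iota(s)\lesssim(d+\chi)\sin\vartheta+\chi^2$. Hence $\cG(s_2,s)\lesssim d/\chi+d/\sin\vartheta$. The area of $X$ is $O(d)$, and a dyadic decomposition of the range $\chi\geq d$ gives $\int_X\chi^{-1}\lesssim d\ell$. Therefore
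\begin{equation}\label{touch}
(V+\Pi)(s_2)\lesssim\ell+\delta^{-2}d^2\big(\ell+1/\sin\vartheta\big)\lesssim\ell^2/\sin\vartheta .
\end{equation}

Next map $\Omega$ conformally onto the unit disc, with $s_1\mapsto0$. A point at distance $\tau$ from $s_1$ goes to a point $\zeta$ with $|\zeta|=\tan(\tau/2)/\tan(\vartheta/2)$. The image $\zeta_2$ of $s_2$ satisfies
\begin{equation}\label{depth}
1-|\zeta_2|=1-\exp\Big(-\int_r^\vartheta\frac{d\tau}{\sin\tau}\Big)\gtrsim\frac d{\sin\vartheta}.
\end{equation}
The arc becomes a segment in $|\zeta|\leq1/6$ of length $\gtrsim d^2$, on which $\nu$ is comparable to the uniform distribution. For all $\zeta'$ in the disc we thus have
\[
\int\cG(\zeta,\zeta')\,d\nu(\zeta)\lesssim\ell\,(1-|\zeta'|),\qquad
\cG(\zeta_2,\zeta')\gtrsim(1-|\zeta_2|)(1-|\zeta'|).
\]
So the inequality $\int f\,d\nu\lesssim\ell f(\zeta_2)/(1-|\zeta_2|)$ holds for every Green potential $f$ of a positive measure. By Harnack's inequality it also holds for nonnegative harmonic $f$. By the Riesz decomposition it then holds for $f=V+\Pi$. With \eqref{V}, \eqref{touch} and \eqref{depth}, this gives $\int h\,d\nu\lesssim\ell^3/d$.

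\emph{Step 5: The maximum principle.} Suppose first that $Z\neq\emptyset$. At a point of the right hemisphere with distance at least $d$ from $\cI$, the Poisson kernel varies by a bounded factor on each arc of length $d$. By Step 4, $h\lesssim\ell^3/d$ at all such points. For $s\in Z_d$, the point $-s$ is one of them. Hence $V\geq0$, \eqref{compare} and \eqref{right} give
\[
F(s)\leq c_4\ell-F(-s)\leq h(-s)+O(\ell)\lesssim\ell^3/d\qquad(s\in Z_d).
\]
If $Z=\emptyset$, this bound holds trivially. In both cases $F\lesssim\ell$ on the closed right hemisphere, by \eqref{right}.

On the rest of the sphere, $\Delta F\geq-c_5\delta^{-2}\mathbf 1_{\cI_{3d}}$ with an absolute constant $c_5$. Let $\Pi_0$ solve $-\Delta\Pi_0=c_5\delta^{-2}\mathbf 1_{\cI_{3d}}$ on the left hemisphere, with zero boundary values. This function depends only on the distance from $\cI$, has slope $O(\delta^{-2}d)$, and is constant beyond distance $3d$. Hence $0\leq\Pi_0\lesssim\ell$. The function $F-\Pi_0$ is subharmonic on the open left hemisphere outside $Z_d$. The maximum principle gives $F\lesssim\ell^3/d$ there as well.
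\end{proof}

\begin{theorem}\label{oneport}
For $\delta$ below an absolute threshold, every system in $\cP_1(\delta)$ has an admissible $Q$ with
\[
\log\|Q\|,\ \log\|Q^{-1}\|\lesssim\delta^{-1}\log^{5/2}(1/\delta).
\]
\end{theorem}
\begin{proof}
Suppose first that $E$ is nonsingular. Let $w$ be a spectral factor that is zero or has no zeros in $\re s>0$. Let $Q_1$ be the corresponding matrix from Lemma~\ref{spectral}, and put $H_1=E^TQ_1$. By \eqref{modal} and Lemma~\ref{growth},
\[
\|H_1^{1/2}x\|\lesssim K\br{s}\,|\re s|^{-1/2}\|z\|\qquad\text{for }z=(x,u)\in\cN(s),\ \re s\neq0 .
\]
The function $\br{s}^{-2}|\re s|^{-1/2}$ is integrable over $\C$. So Lemma~\ref{resolution} gives $\|H_1\|\lesssim\delta^{-8}K^2$, and Lemma~\ref{QH} gives $\|Q_1\|\lesssim\delta^{-10}K^2$. The same argument for the dual system gives an admissible $Q_2$ with $\|Q_2^{-1}\|\lesssim\delta^{-10}K^2$. Lemma~\ref{mix} now yields the required $Q$.

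Let $E$ be singular. By Theorem~\ref{known} there is a nonsingular admissible $Q_0$. Replace $E$ by $E_\varepsilon=E+\varepsilon Q_0^{-T}$ with $\varepsilon>0$. Then $E_\varepsilon^TQ_0=E^TQ_0+\varepsilon I$ is positive definite. So $E_\varepsilon$ is nonsingular, $Q_0$ remains admissible, and the new system is positive real. After division by $\max\{1,\|E_\varepsilon\|\}$, it belongs to $\cP_1(\delta/2)$ for all small $\varepsilon$. The first part gives admissible matrices $Q_\varepsilon$ whose norms and inverse norms obey the stated bound uniformly in $\varepsilon$. Any limit point as $\varepsilon\to0$ has the required properties.
\end{proof}

Example~\ref{butter} and Theorem~\ref{oneport} complete the proof of Theorem~\ref{main}.

\begin{remark}
For one port the choice of $Q$ matters. Consider $(I,A,b,c,1)$ with $A,b,c$ from \eqref{rings}. Since $|g|\leq1/6$ for $\re s\geq0$, this system is positive real. Its spectral factor $w$ without zeros in $\re s>0$ satisfies $|w|\geq|q|$ there. Apply Lemma~\ref{spectral} to the spectral factor $w(-s)$ and evaluate at $s=-10$. This gives an admissible $Q$ with
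\[
1+\|Q\|\gtrsim|q(10)|^2/\|\mathbf z(-10)\|^2\gtrsim(17/e)^{2n}.
\]
As $n=2N^2$ and $\delta_c,\delta_o\gtrsim1/N$, the exponent $\delta^{-2}$ in Theorem~\ref{upper} is sharp even for $m=1$.
\end{remark}

\section{Concluding Remarks}\label{S6}
The existence theorem of \cite{ChuM24} has a quantitative form that is independent of the order of the system and of the small singular values of $E$. For normalized systems with both distances at least $\delta$, the worst-case condition number of the best $Q$ is $\exp(\Theta(\delta^{-2}))$ for every $m\geq2$, and it is $\exp(\delta^{-1+o(1)})$ for $m=1$. In particular, no bound polynomial in $1/\delta$ holds for all orders.

Two gaps remain. The constants in the exponents of the upper and lower bounds do not match. For one port, we do not know whether the factor $\log^{5/2}(1/\delta)$ can be removed.

\end{document}
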